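# Polynomial Decay in DeepGRAND from a Linear Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simple proof of the main theorem on Deep Graph Neural Diffusion (DeepGRAND), which confines the norm of each feature column between two explicit polynomially decaying functions of the depth. The proof has two steps: (i) Grönwall's inequality for a linear equation; (ii) the fundamental theorem of calculus. Unlike earlier arguments, it uses no inner product, never differentiates a norm, and needs no proof that the features stay nonzero. It recovers the original constants and allows the attention matrix to vary with depth. The same lines remove the hypothesis that this matrix is radial, at the cost of a factor $\sqrt n$ on a graph with $n$ nodes.

## 1 Introduction

Graph neural networks tend to lose the distinctions between nodes as they get deeper, an effect known as over-smoothing (Li et al., 2018). The continuous-depth model GRAND (Chamberlain et al., 2021) propagates features by diffusion. The paper *DeepGRAND: Deep Graph Neural Diffusion*, cited below as DG, shows that linear GRAND over-smooths exponentially fast. It then modifies the model by damping the diffusion and scaling its speed by a power of the feature norm. Its main theorem (DG, Proposition 3) says that the resulting decay is polynomial, provided that the attention matrix is radial.

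### 1.1 Main contributions and outline

Earlier proofs of such bounds differentiate a power of the norm and then divide by the norm. To justify the division, one must first show that the solution never vanishes, usually by a uniqueness theorem resting on Grönwall's inequality. Our observation is that this preliminary linear estimate, applied between each time $t$ and the final time $T$, already gives the whole theorem.

1. We prove Proposition 3 of DG, with its exact constants, from that estimate and one integration.

2. The same proof covers every right-stochastic attention matrix, with an extra factor $\sqrt n$. This factor is optimal in the upper bound.

3. We replace the Perron–Frobenius theorem and Jordan form in DG's companion results on GRAND by a short classical averaging argument.

**Organization.** Section 2 fixes the setting, and Section 3 treats GRAND. Section 4 states the main result and explains the idea. Section 5 compares the proof with earlier ones. Complete proofs are in Appendices A and B, and they use no result of DG.

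### 1.2 Related work

**Power-law decay.** The closest work besides DG is Hoang (2022), on perturbations of $y'=-H(y)My$, where $H$ is positively homogeneous and $M$ is constant and diagonalizable with positive eigenvalues. His Theorem 3.5 obtains two-sided bounds by differentiating $\|y\|^{-\alpha}$. This calculation carries over to radial attention matrices, and it is the simplest earlier route to DG's theorem that we know.

**Changes of time.** Our tools are classical. Absorbing a scalar factor into the time variable is Sundman's transformation, a standard device for homogeneous vector fields (see, e.g., Shevchenko et al., 2026). Our linear estimate is a crude form of Coppel's inequality (Coppel, 1965). The exponential that we integrate comes from the usual linearization of a Riccati equation. Hoang (2022, Theorem 2.1) also uses an integrating factor $\exp(a\int\|y\|^\alpha)$, but only after bounding the norm by differentiation. Here these tools produce the norm bounds themselves.

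**Over-smoothing.** Di Giovanni et al. (2022), like DG, analyze GRAND through the Jordan form, while Zhao et al. (2025) use Markov semigroups. The averaging argument behind Section 3 goes back to Markov (1906); see also Dobrushin (1956). We claim no novelty for it.

## 2 Background

**Notation.** Features form a matrix $X\in\mathbb R^{n\times d}$ with columns $X_1,\dots,X_d$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute value of an entry, and $\mathbf 1$ for the all-ones vector. Solutions of differential equations are continuously differentiable.

### 2.1 Attention matrices

A matrix $A$ is *right-stochastic* if its entries are nonnegative and $A\mathbf 1=\mathbf 1$. Each entry of $Ay$ is then a weighted average of the entries of $y$. Hence $\|Ay\|_\infty\le\|y\|_\infty$, and the spectral radius of $A$ is $1$.

A matrix is *radial* if its Euclidean operator norm equals its spectral radius. For a right-stochastic matrix, this means that $\|Ay\|\le\|y\|$ for all $y$.

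### 2.2 Graph neural diffusion

Linear GRAND computes a right-stochastic matrix $A$ from the input and then solves

$$X'(t)=(A-I)X(t). \tag{1}$$

The time $t$ plays the role of depth.

## 3 Why does GRAND over-smooth?

We use DG's notion of over-smoothing. The choice of matrix norm in it affects only $C_1$.

**Definition 1.** *A trajectory $X$ over-smooths if, for some $v\in\mathbb R^d$ and $C_1,C_2>0$, we have $\|X(t)-\mathbf 1v^\top\|_\infty\le C_1e^{-C_2t}$ for all $t\ge0$.*

Call a node $j$ a *root* of $A$ if every node $u$ has $(A^k)_{uj}>0$ for some $k\ge 0$. Every node is a root when $A$ is entrywise positive, as DG assumes. The same holds when $A$ is positive along the edges of a connected undirected graph.

**Proposition 1.** *If $A$ is right-stochastic and has a root, then every solution of equation 1 over-smooths.*

This contains Proposition 2 of DG. The reason is that, in one unit of time, all nodes take a fixed share of their new value from the root. That common share contributes nothing to the differences between them. Appendix B gives the discrete version.

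## 4 DeepGRAND: decay from a linear estimate

### 4.1 Model formulation

Fix $\alpha>0$ and $\epsilon\ge0$. Written column by column, the DeepGRAND dynamic is

$$X_i'(t)=\|X_i(t)\|^\alpha\,\big(A(t)-(1+\epsilon)I\big)X_i(t),\qquad i=1,\dots,d. \tag{2}$$

The matrix $A(t)$ may be constant, or it may be recomputed from $X(t)$. Only its values along the given solution matter.

### 4.2 The two-sided bound

**Proposition 2 (main result).** *Let $X$ solve equation 2 on $[0,T]$, with every $A(t)$ right-stochastic. Put $K=1$ if every $A(t)$ is radial, and $K=\sqrt n$ otherwise. If $X_i(0)\neq0$, then*

$$K^{-1}\Big((2+\epsilon)\alpha T+\|X_i(0)\|^{-\alpha}\Big)^{-1/\alpha}\le\|X_i(T)\|\le K\Big(\epsilon\alpha T+\|X_i(0)\|^{-\alpha}\Big)^{-1/\alpha}. \tag{3}$$

*If $X_i(0)=0$, then $X_i(T)=0$.*

The case $K=1$ is Proposition 3 of DG.

The idea is to measure time with a clock running at speed $\|X_i\|^\alpha$. On that clock the equation is linear. The damping shrinks the column at rate $1+\epsilon$, and the attention changes this rate by at most $1$. This explains the constants $\epsilon$ and $2+\epsilon$. One integration converts the clock reading back to the depth $T$.

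**Corollary 1.** *Let $\epsilon>0$. A solution of equation 2 on $[0,\infty)$ with right-stochastic attention and $X(0)\ne0$ does not over-smooth in the sense of Definition 1.*

### 4.3 The role of the radial hypothesis

Softmax attention normalizes rows but not columns. The next result shows that it therefore need not be radial, and that the factor $K$ cannot be dropped.

**Proposition 3.** *(i) A right-stochastic matrix is radial if and only if all its columns sum to $1$.*

*(ii) For each $n$ and $\alpha$, the factor $\sqrt n$ in the upper bound of equation 3 cannot be replaced by a smaller constant valid for all right-stochastic $A$ and all $\epsilon,T>0$.*

## 5 Comparison with earlier proofs

Write $x=X_i$. DG differentiates $\|x\|^4$, bounds $\langle Ax,x\rangle$ on both sides, multiplies by $\|x\|^{-4-\alpha}$, recognizes a derivative and integrates. The multiplication requires $x(t)\ne0$, which is not checked there. Hoang's method compresses the calculation to

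$$\frac{d}{dt}\|x\|^{-\alpha}=\alpha\Big(1+\epsilon-\frac{\langle Ax,x\rangle}{\|x\|^2}\Big)\in[\alpha\epsilon,\ \alpha(2+\epsilon)].$$

It still needs a separate argument that $x(t)\neq0$. Hoang uses backward uniqueness for a locally Lipschitz vector field. One can also argue that $\|x\|^{-\alpha}$, having bounded derivative, cannot blow up at a first zero of $x$.

| | DG | Hoang's method | This paper |
|---|---|---|---|
| Differentiates a power of the norm | yes | yes | no |
| Estimates a quadratic form | yes | yes | no |
| Needs a separate nonvanishing step | yes (omitted) | yes | no |
| Covers arbitrary right-stochastic $A(t)$ | no | no | yes |

The compressed argument is also only a few lines long, and we do not claim to beat it on line count. The simplification is that the steps in the first three rows disappear, leaving Grönwall's inequality and one integration. Neither depends on Euclidean geometry, which is why the non-radial case costs only one more sentence.

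## 6 Conclusion

The polynomial bounds for DeepGRAND follow from the exponential bounds for a linear equation, read on the clock that the scaling term defines. This proves the original theorem and extends it to all right-stochastic attention, whether fixed or feature-dependent. We have not determined the best factor in the lower bound for non-radial attention.

## References

B. P. Chamberlain, J. Rowbottom, M. Gorinova, S. Webb, E. Rossi, and M. M. Bronstein. GRAND: Graph neural diffusion. *ICML*, 2021.

W. A. Coppel. *Stability and Asymptotic Behavior of Differential Equations*. Heath, 1965.

[DG] *DeepGRAND: Deep Graph Neural Diffusion*. Manuscript.

F. Di Giovanni, J. Rowbottom, B. P. Chamberlain, T. Markovich, and M. M. Bronstein. Understanding convolution on graphs via energies. arXiv:2206.10991, 2022.

R. L. Dobrushin. Central limit theorem for nonstationary Markov chains I, II. *Theory Probab. Appl.* 1, 1956.

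L. Hoang. Long-time behavior of solutions of superlinear systems of differential equations. arXiv:2211.00209, 2022.

Q. Li, Z. Han, and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.

A. A. Markov. Extension of the law of large numbers to dependent quantities (in Russian). *Izv. Fiz.-Mat. Obshch. Kazan Univ.* 15, 1906.

I. O. Shevchenko, J. Liu, and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

W. Zhao, C. Wang, X. Wang, C. Han, T. Guo, and T. Yu. Understanding oversmoothing in diffusion-based GNNs from the perspective of operator semigroup theory. *KDD*, 2025.

## A Technical proofs

We state the form of Grönwall's inequality that we use, together with its standard proof.

**Theorem 1 (Grönwall).** *Let $|\cdot|$ be any norm, let $z$ be $C^1$ on $[a,b]$, and let $\rho\geq0$ be continuous. If $|z'|\le\rho|z|$, then each of $|z(a)|$ and $|z(b)|$ is at most $\exp(\int_a^b\rho)$ times the other.*

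Indeed, $g(t)=|z(a)|+\int_a^t\rho|z|$ satisfies $|z|\le g$ and $g'\le\rho g$, so $g(t)\exp(-\int_a^t\rho)$ does not increase. This bounds $|z(b)|$, and reversing time bounds $|z(a)|$.

***Proof of Proposition 1.*** The matrix $P_t=e^{t(A-I)}=e^{-t}\sum_{k\ge0}t^kA^k/k!$ is a weighted average of right-stochastic matrices, so it is right-stochastic. For a root $j$, the number $\delta=\min_u(P_1)_{uj}$ lies in $(0,1]$.

Fix a column $x=X_i$, and let $J(t)$ be the smallest closed interval containing the entries of $x(t)$. Since $x(t+\tau)=P_\tau x(t)$ for $\tau\ge0$, these intervals are nested, so they share a point $v_i$. Every entry of $x(t+1)$ is an average giving weight at least $\delta$ to $x_j(t)$. Hence

$$J(t+1)\subseteq\delta x_j(t)+(1-\delta)J(t).$$

Thus $J(t)$ has length at most $2\|X(0)\|_\infty e^{-\delta\lfloor t\rfloor}$. It contains $v_i$, so $\|X(t)-\mathbf 1v^\top\|_\infty\le2e\,\|X(0)\|_\infty\,e^{-\delta t}$. $\square$

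***Proof of Proposition 2.*** Write $x=X_i$ and $s(t)=\int_t^T\|x(\tau)\|^\alpha\,d\tau$.

*Step 1.* By equation 2, the function $z=e^{-(1+\epsilon)s}x$ satisfies $z'=\|x\|^\alpha Az$ and $z(T)=x(T)$. Grönwall's inequality on $[t,T]$, with $\rho=\|x\|^\alpha$, gives

$$K^{-1}e^{-(2+\epsilon)s(t)}\|x(t)\|\ \le\ \|x(T)\|\ \le\ Ke^{-\epsilon s(t)}\|x(t)\|\qquad(0\le t\le T). \tag{4}$$

In the radial case we apply it in the norm $\|\cdot\|$. Otherwise we apply it in $\|\cdot\|_\infty$ and use $\|y\|_\infty\le\|y\|\le\sqrt n\|y\|_\infty$. Taking $t=0$ settles the case $x(0)=0$.

*Step 2.* For a constant $c$, put $f_c(t)=\big(e^{-cs(t)}\|x(t)\|\big)^\alpha$. The function $e^{-c\alpha s}$ has derivative $c\alpha f_c$ and equals $1$ at $T$. Therefore

$$1=\|x(0)\|^{-\alpha}f_c(0)+c\alpha\int_0^Tf_c(t)\,dt. \tag{5}$$

Equation 4 says that $f_\epsilon\ge(\|x(T)\|/K)^\alpha$ and $f_{2+\epsilon}\le(K\|x(T)\|)^\alpha$ on $[0,T]$. Substituting these into equation 5 gives

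$$\big(\|x(T)\|/K\big)^\alpha\big(\|x(0)\|^{-\alpha}+\epsilon\alpha T\big)\ \le\ 1\ \le\ \big(K\|x(T)\|\big)^\alpha\big(\|x(0)\|^{-\alpha}+(2+\epsilon)\alpha T\big),$$

which is equation 3. $\square$

***Proof of Corollary 1.*** The upper bound in equation 3 gives $X(t)\to0$, so Definition 1 could hold only with $v=0$. The lower bound for a nonzero column rules out exponential convergence to $0$. $\square$

***Proof of Proposition 3.*** (i) If $A$ is radial, then $A^\top$ also has operator norm $1$, so $\|A^\top\mathbf 1\|^2\le n$. Since $\langle A^\top\mathbf 1,\mathbf 1\rangle=n$, we get $\|A^\top\mathbf 1-\mathbf 1\|^2\le n-2n+n=0$. Conversely, if the columns sum to $1$, convexity gives $\|Ay\|^2\le\sum_{u,w}A_{uw}y_w^2=\|y\|^2$.

(ii) Let every row of $A$ be $(1,0,\dots,0)$, and put

$$y(\sigma)=e^{-\epsilon\sigma}\,(1,\,1-e^{-\sigma},\dots,1-e^{-\sigma})^\top .$$

Then $dy/d\sigma=(A-(1+\epsilon)I)y$, and $e^{-\epsilon\sigma}\le\|y(\sigma)\|\le\sqrt n$ for $\sigma\ge0$. The scalar equation $\sigma'=\|y(\sigma)\|^\alpha$ with $\sigma(0)=0$ thus has an increasing solution on $[0,\infty)$. The function $x(t)=y(\sigma(t))$ solves equation 2, with $\|x(0)\|=1$.

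Take $T=\epsilon^{-1/2}$ and let $\epsilon\downarrow0$. Then $\epsilon\sigma(T)\le n^{\alpha/2}\sqrt\epsilon\to0$, and so $\sigma(T)\ge Te^{-\alpha\epsilon\sigma(T)}\to\infty$. Consequently $\|x(T)\|\to\sqrt n$, whereas $(\epsilon\alpha T+1)^{-1/\alpha}\to1$. $\square$

## B The Euler scheme for GRAND

The averaging argument also gives Proposition 4 of DG.

**Proposition 4.** *Let $A$ be right-stochastic with a root, let $0<h<1$, and let $X^{(k+1)}=X^{(k)}+h(A-I)X^{(k)}$. Then $\|X^{(k)}-\mathbf 1v^\top\|_\infty\le C_1e^{-C_2k}$ for some $v\in\mathbb R^d$, some $C_1,C_2>0$ and all $k\ge0$.*

*Proof.* The update matrix $Q=(1-h)I+hA$ is right-stochastic, and $Q^n$ is a combination of $I,A,\dots,A^n$ with positive coefficients. A shortest path to the root $j$ has fewer than $n$ edges, so $\delta=\min_u(Q^n)_{uj}>0$. As in the proof of Proposition 1, the intervals spanned by the entries of column $i$ are nested around a point $v_i$, and every $n$ steps multiply their length by at most $1-\delta$. Hence $\|X^{(k)}-\mathbf 1v^\top\|_\infty\le2e\,\|X^{(0)}\|_\infty\,e^{-\delta k/n}$. $\square$
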